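\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lame}{\lambda_{\rm e}}
\newcommand{\lamg}{\lambda_{\rm g}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mse}{mse}

\begin{document}

\title{The Minimax Convex Denoiser\\for Doubly Sparse Complex Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Message Passing (AMP) can recover complex signals that are sparse both across and within groups by applying the proximal map of the sparse group LASSO (SGL).
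Since state evolution also covers other non-separable denoisers, one may ask whether the SGL is the right penalty.
This article determines the best convex penalty exactly.
In every finite dimension, and for hierarchical sparsity of any depth, a recursion yields the smallest worst-case risk of a proximal denoiser and a norm that attains it.
For two levels, the optimal denoiser applies the minimum of an element gain and a group gain, whereas the SGL applies a product.
Its risk is also the best worst-case phase transition that any convex penalty achieves with complex Gaussian measurements.
When both levels are sparse, an SGL with a positive group weight is never optimal.
If $H_{\rm g}$ and $H_{\rm e}$ are the leading-order entropies of the group support and the element supports, then in the sparse limit the best SGL needs $(\sqrt{H_{\rm g}}+\sqrt{H_{\rm e}})^2$ measurements and the optimal norm needs $H_{\rm g}+H_{\rm e}$, a saving of up to one half.
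\end{abstract}

\begin{IEEEkeywords}
Approximate Message Passing, Sparse Group LASSO, Hierarchical Sparsity, Minimax Denoising, Phase Transitions.
\end{IEEEkeywords}

\section{Introduction}

Approximate Message Passing (AMP) reduces a random linear inverse problem to a sequence of denoising problems, whose noise levels obey a recursion called \emph{state evolution} (SE)~\cite{dmm,bmn}.
The number of measurements that AMP requires is then governed by the worst-case risk of its denoiser~\cite{djm}.

In random access over delay-Doppler channels, few users are active and each has few channel taps.
Kunde, Mirri, Chamberland, and Paolini~\cite{kunde} extended SE to complex non-separable denoisers in order to treat such \emph{doubly sparse} signals.
Their denoiser is the proximal map of the \emph{sparse group LASSO} (SGL)~\cite{simon}, whose real version was analyzed through AMP in~\cite{chen}.
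They find it superior to penalties that use only part of the structure, and they propose tuning its two weights by SE.

This article asks what happens when SE is used to choose the entire penalty.
We minimize the worst-case risk over all convex penalties, with no assumption of separability, symmetry, or homogeneity.
Theorem~\ref{thm:main} solves this problem exactly, in finite dimension, for hierarchical sparsity~\cite{roth} of any depth.
For doubly sparse signals, Proposition~\ref{prop:denoiser} gives the optimal denoiser and its Onsager term, and Theorem~\ref{thm:recovery} shows that the same norm has the best worst-case recovery threshold.
Theorems~\ref{thm:sgl} and~\ref{thm:limits} show that the SGL is suboptimal, by a factor that can approach two.

Several lines of work come close to this question.
Cai, Zhang, and Zhou~\cite{cai} proved that the SGL has optimal sample complexity and error up to unspecified constants in a range of settings; see also~\cite{li}.
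Traonmilin, Gribonval, and Vaiter~\cite{tgv} optimize over convex regularizers under criteria based on restricted isometries, and they obtain the optimality of the $\ell_1$ and nuclear norms.
Hierarchical models and criteria based on statistical dimension are both mentioned as future directions in~\cite{tvg}.
For plain sparsity, the LASSO has the best worst-case phase transition among sorted $\ell_1$ penalties~\cite{wang}.
Limits of convex penalties for a prescribed distribution of entries appear in~\cite{cm,tan}.
We know of no earlier determination of the optimal convex penalty, or of its risk, for double sparsity.

We borrow several ideas.
The expression of proximal risk as a distance to a subdifferential is due to Oymak and Hassibi~\cite{oh}.
Our recursion uses the variational formula for a sum of largest terms, familiar from~\cite{ru}.
The dual ball of the optimal group norm is a union of dual balls of the combinatorial relaxations of Obozinski and Bach~\cite{ob}.
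The passage from Gaussian distances to recovery thresholds follows~\cite{gordon,almt}.

\noindent\textbf{Notations:}
We regard $\Cb^N$ as a real inner product space with $\ip{u}{x}=\Re(x^{\mathsf H}u)$ and norm $\|\cdot\|$.
The vector $Z$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries, with dimension set by context.
For a nonempty compact convex set $K$, we write $\Pi_K$ for the projection onto $K$, and
\[
h_K(x)=\max_{u\in K}\ip{u}{x},\qquad K^x=\{u\in K:\ip{u}{x}=h_K(x)\},\qquad \Delta(K)=\Eb\dist^2(Z,K).
\]
The face $K^x$ is the subdifferential of $h_K$ at $x$.
The functional $\Delta$ is additive over Cartesian products, convex under Minkowski combinations, and strictly decreasing under inclusion.
A \emph{penalty} is a closed proper convex function $f$, and its \emph{denoiser} is $\eta_f(r)=\arg\min_x\{\frac12\|r-x\|^2+f(x)\}$.
In particular, $\eta_{h_K}(r)=r-\Pi_K(r)$.
Finally,
\[
d(\lambda)=\Eb(|Z_1|-\lambda)_+^2=e^{-\lambda^2}-\sqrt{\pi}\,\lambda\operatorname{erfc}(\lambda).
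\]

\section{Motivation and Formulation}

Consider the observation $y=Ax_0+w$, where $A\in\Cb^{n\times N}$ has i.i.d.\ $\mathcal{CN}(0,1/n)$ entries and $w$ has i.i.d.\ $\mathcal{CN}(0,\sigma_w^2)$ entries.

\noindent\textbf{Signal Class:}
Fix integers $1\le s_\ell\le S_\ell$ for $\ell=1,\dots,L$.
Let $\Sigma_0=\Cb$.
Let $\Sigma_\ell$ consist of the vectors made of $S_\ell$ blocks from $\Sigma_{\ell-1}$, at most $s_\ell$ of which are nonzero.
We assume $x_0\in\Sigma_L$, with no knowledge of its amplitudes.
The \emph{doubly sparse} case is $L=2$ with $(S_1,s_1)=(S,s)$ and $(S_2,s_2)=(G,g)$.
There, at most $g$ of the $G$ groups are nonzero, each has at most $s$ nonzero entries out of $S$, and $N=GS$.

The blocks form a tree whose root has level $L$ and whose leaves, the coordinates, have level $0$.
A \emph{pattern} $T$ declares the root active, along with exactly $s_\ell$ children of each active node of level $\ell\ge1$.
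Let $P_T$ set the inactive coordinates to zero.
Then $\Sigma_L$ is the union of the ranges of the maps $P_T$.

\noindent\textbf{Worst-Case State Evolution:}
As in~\cite{kunde}, we scale the thresholds with the effective noise level, so that iteration $t$ uses the denoiser $r\mapsto\tau_t\eta_f(r/\tau_t)$.
The SE recursion, whose large-system limit describes complex AMP~\cite[Sec.~III]{kunde}, reads
\begin{equation}\label{eq:se}
\tau_{t+1}^2=\sigma_w^2+\frac{\tau_t^2}{n}\mse_f(x_0/\tau_t),\qquad \mse_f(x)=\Eb\|\eta_f(x+Z)-x\|^2 .
\end{equation}
Our goal is to minimize the \emph{worst-case risk}
\[
M(f)=\sup_{x\in\Sigma_L}\mse_f(x)
\]
over all penalties.
In the doubly sparse case, the benchmark is
\begin{equation}\label{eq:sgl}
f_{\rm SGL}(x)=\lame\|x\|_1+\lamg\sum_{j=1}^G\|x_j\|,\qquad V_{\rm SGL}=\inf_{\lame,\lamg\ge0}M(f_{\rm SGL}).
\end{equation}

\begin{remark}
A larger subdifferential at the origin removes more noise from the inactive groups, but it adds bias in the active ones.
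The amount of bias depends on the amplitudes, which the adversary chooses after seeing $f$.
Our strategy is to assign to each subgradient the worst-case risk that it forces on any penalty.
This cost turns out to be convex, so a single norm can use all subgradients of a given cost.
\end{remark}

\section{Minimax Convex Denoising}

\subsection{Subgradient Cost}

\begin{definition}[Subgradient Cost]\label{def:cost}
Let $\Theta_0(u)=1+|u|^2$ for $u\in\Cb$.
Given $\Theta_\ell$, put
\[
V_\ell=\Theta_\ell(0),\qquad K_\ell(R)=\{u:\Theta_\ell(u)\le R\},\qquad D_\ell(R)=\Delta(K_\ell(R))\qquad(R\ge V_\ell).
\]
For $\ell\ge1$ and a vector $u$ with blocks $u_1,\dots,u_{S_\ell}$, define
\begin{equation}\label{eq:rec}
\Theta_\ell(u)=\min_{r\ge V_{\ell-1}}\Big\{s_\ell\, r+(S_\ell-s_\ell)D_{\ell-1}(r)+\sum_{j=1}^{S_\ell}\big(\Theta_{\ell-1}(u_j)-r\big)_+\Big\}.
\end{equation}
\end{definition}

\begin{lemma}[Properties of the Cost]\label{lem:cost}
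The minimum in \eqref{eq:rec} is attained, and the following hold.
\begin{enumerate}
\item[(i)] $\Theta_\ell$ is positive, even, convex, and coercive. The function $D_\ell$ is convex, nonincreasing, and continuous.
\item[(ii)] $\Theta_\ell(u)$ is a symmetric nondecreasing function of the numbers $\Theta_{\ell-1}(u_j)$, and it depends only on the $s_\ell$ largest.
\item[(iii)] $\Theta_\ell(u)=\max_T\Theta_\ell(P_Tu)$, where $T$ ranges over the patterns of depth $\ell$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Suppose that $\Theta_{\ell-1}$ has the properties in (i).
It is then minimized at $0$, and its sublevel sets are compact and convex.
The set $K_{\ell-1}(\frac{r+r'}2)$ contains $\frac12K_{\ell-1}(r)+\frac12K_{\ell-1}(r')$, so $D_{\ell-1}$ is convex.
It is nonincreasing, and it is continuous at the left endpoint because the compact sets $K_{\ell-1}(r)$ decrease to $K_{\ell-1}(V_{\ell-1})$.
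The objective in \eqref{eq:rec} is therefore continuous and jointly convex in $(u,r)$.
It is at least $\max\{r,\Theta_{\ell-1}(u_j)\}$ for every $j$.
This gives attainment and (i).

For (ii), symmetry and monotonicity are clear.
The objective is nonincreasing in $r$ up to the $s_\ell$th largest of the numbers $\Theta_{\ell-1}(u_j)$.
Beyond that point, only the $s_\ell$ largest contribute to it.

For (iii), induction and (ii) give $\Theta_\ell(P_Tu)\le\Theta_\ell(u)$.
Equality holds if $T$ activates the $s_\ell$ costliest blocks and uses a maximizing pattern in each.
\end{IEEEproof}

The next proposition is the central step.

\begin{proposition}[Cost Equals Worst-Case Distance]\label{prop:key}
At every depth $\ell$, the following hold.
\begin{enumerate}
\item[(i)] $\Delta(K_\ell(R)^x)\le R$ for all $R\ge V_\ell$ and $x\in\Sigma_\ell$.
\item[(ii)] $\sup_{x\in\Sigma_\ell}\Delta(K^x)\ge\max_{u\in K}\Theta_\ell(u)$ for every nonempty compact convex set $K$.
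\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We prove (i) by induction.
At depth $0$, each $v\in K_0(R)$ has $\Eb|Z-v|^2=1+|v|^2\le R$.
At depth $\ell$, take $u\in K_\ell(R)^x$ and a minimizer $r$ in \eqref{eq:rec}.
Let $H$ be a set of $s_\ell$ blocks that includes the nonzero blocks of $x$.
Put $R_j=\max\{\Theta_{\ell-1}(u_j),r\}$ for $j\in H$, and $R_j=r$ otherwise.
Using $r$ in \eqref{eq:rec}, every $u'$ in $Q=\prod_jK_{\ell-1}(R_j)$ satisfies
\begin{equation}\label{eq:budget}
\Theta_\ell(u')\le\sum_{j\in H}R_j+(S_\ell-s_\ell)D_{\ell-1}(r)\le\Theta_\ell(u)\le R .
\end{equation}
Thus $Q\subset K_\ell(R)$.
Since $Q$ contains the vector that equals $u$ on $H$ and zero elsewhere, we also have $Q^x\subset K_\ell(R)^x$.
Now $Q^x=\prod_jK_{\ell-1}(R_j)^{x_j}$, and the factors with $j\notin H$ equal $K_{\ell-1}(r)$.
By induction, $\Delta(Q^x)$ is at most the second expression in \eqref{eq:budget}.

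For (ii), we select a pattern, bound a fiber of $K$, and approximate that fiber by faces.

\emph{Step 1: Selection.}
For a pattern $T$, a point $u\in K$, and $0\le k\le\ell$, let
\[
q_k(T,u)=\sum_{\nu\text{ active of level }k}\Theta_k\big((P_Tu)_\nu\big).
\]
By compactness, some pair $(T,u^*)$ maximizes $(q_\ell,q_{\ell-1},\dots,q_0)$ in lexicographic order.
Put $v=P_Tu^*$.
Lemma~\ref{lem:cost}(iii) gives $\Theta_\ell(v)=\max_K\Theta_\ell$.

The point $v$ is extreme in $P_TK$.
Indeed, suppose that it is the midpoint of $v',v''\in P_TK$.
Convexity and maximality show, successively for $k=\ell,\dots,0$, that $q_k(T,\cdot)$ takes the same value at $v$, $v'$, and $v''$.
Since $q_0$ is strictly convex on the range of $P_T$, we get $v'=v''$.

\emph{Step 2: The fiber.}
Let $F=\{u\in K:P_Tu=v\}$.
For an active node $\nu$ of level $k\ge1$, let $r_\nu$ be the smallest value of $\Theta_{k-1}(v_i)$ over its active children $i$.
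We claim that
\begin{equation}\label{eq:exchange}
u_j\in K_{k-1}(r_\nu)\quad\text{for every $u\in F$ and every inactive child $j$ of $\nu$.}
\end{equation}
The pair $(T,u)$ is also a lexicographic maximizer.
If \eqref{eq:exchange} fails, deactivate a child that attains $r_\nu$ and activate $j$, using a pattern below $j$ that attains $\Theta_{k-1}(u_j)$.
By Lemma~\ref{lem:cost}(ii), the costs at $\nu$ and at its ancestors do not decrease.
Hence $q_\ell,\dots,q_k$ do not decrease, while $q_{k-1}$ strictly increases.
This contradiction proves the claim.

Thus $F$ lies in the product set $\bar F$ that fixes the active coordinates at $v$ and imposes \eqref{eq:exchange}.
We check that $\Delta(\bar F_\nu)\ge\Theta_k(v_\nu)$ at each active node $\nu$ of level $k$.
Equality holds at the leaves.
Above them, induction gives
\[
\Delta(\bar F_\nu)\ge\sum_{i\text{ active child of }\nu}\Theta_{k-1}(v_i)+(S_k-s_k)D_{k-1}(r_\nu).
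\]
The right side is the objective in \eqref{eq:rec} at $(v_\nu,r_\nu)$, so it is at least $\Theta_k(v_\nu)$.
At the root, we obtain $\Delta(F)\ge\max_K\Theta_\ell$.

\emph{Step 3: Approximation.}
By Straszewicz's theorem~\cite[Thm.~18.6]{rock}, each extreme point of a compact convex set is a limit of exposed points.
Take $v^m\to v$, where $v^m$ is exposed in $P_TK$ by a vector $x^m$ in the range of $P_T$.
Then $x^m\in\Sigma_\ell$ and $K^{x^m}=\{u\in K:P_Tu=v^m\}$.
All accumulation points of these faces lie in $F$.
Fatou's lemma yields $\liminf_m\Delta(K^{x^m})\ge\Delta(F)$.
\end{IEEEproof}

\subsection{Minimax Risk and State Evolution}

It remains to pass from penalties to convex sets.
Define
\[
M_\infty(f)=\sup_{x\in\Sigma_L}\liminf_{t\to\infty}\mse_f(tx)\le M(f).
\]

\begin{lemma}[Reduction to Faces]\label{lem:faces}
For every nonempty compact convex $K$, we have $M(h_K)=\sup_{x\in\Sigma_L}\Delta(K^x)$.
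For every penalty with $M_\infty(f)<\infty$, there is such a $K$ with $M_\infty(f)\ge\sup_{x\in\Sigma_L}\Delta(K^x)$.
\end{lemma}
\begin{IEEEproof}
We begin with the second claim.
The map $\pi(r)=r-\eta_f(r)$ is the gradient of the Moreau envelope $e$ of $f$, a finite convex function.
Since $\eta_f$ is nonexpansive, $\|\pi(x)\|\le\sqrt{\mse_f(x)}+\sqrt N$.
For $x\in\Sigma_L$, the nondecreasing function $t\mapsto\ip{\pi(tx)}{x}$ is therefore at most $C\|x\|$, where $C=\sqrt{M_\infty(f)}+\sqrt N$.
Hence $e(x)\le e(0)+C\|x\|$ on each coordinate axis.
Convexity gives $e(x)\le e(0)+C\|x\|_1$ everywhere, so $\pi$ is bounded.

Let $K$ be the closed convex hull of the range of $\pi$.
Monotonicity gives
\[
\ip{\pi(tx+z)-\pi(r)}{x+(z-r)/t}\ge0\quad\text{for all }z,r\text{ and }t>0.
\]
Thus every accumulation point of $\pi(tx+z)$ as $t\to\infty$ lies in $K^x$.
Since $\mse_f(tx)=\Eb\|Z-\pi(tx+Z)\|^2$, Fatou's lemma proves the second claim.

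For $f=h_K$, this construction returns $K$, which gives one inequality in the first claim.
For the other, $\eta_f(x+u)=x$ whenever $u\in K^x$, so $\|\eta_f(x+Z)-x\|\le\dist(Z,K^x)$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}[Minimax Convex Penalty]\label{thm:main}
For every hierarchy, the minimum of $M(f)$ over all penalties is
\begin{equation}\label{eq:value}
V_L=\min_{R\ge V_{L-1}}\big\{s_LR+(S_L-s_L)D_{L-1}(R)\big\}.
\end{equation}
If $R^*$ is a minimizer in \eqref{eq:value}, this risk is attained by $f^*(x)=\sum_{j=1}^{S_L}h_{K_{L-1}(R^*)}(x_j)$.
\end{theorem}
\begin{IEEEproof}
Equation \eqref{eq:value} is \eqref{eq:rec} at $u=0$.
Lemma~\ref{lem:faces} and Proposition~\ref{prop:key}(ii) give $M(f)\ge M_\infty(f)\ge\min\Theta_L=V_L$ for every $f$.
The function $f^*$ is the support function of a product set.
By Proposition~\ref{prop:key}(i), each face of that set exposed by some $x\in\Sigma_L$ has $\Delta\le s_LR^*+(S_L-s_L)D_{L-1}(R^*)$.
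Lemma~\ref{lem:faces} gives $M(f^*)\le V_L$.
\end{IEEEproof}

\begin{corollary}[Minimax State Evolution]
Let $\sigma_w>0$ and $\tau_0>0$. Under \eqref{eq:se},
\[
\min_f\ \sup_{x_0\in\Sigma_L}\ \limsup_{t\to\infty}\tau_t^2=
\begin{cases}\sigma_w^2/(1-V_L/n),&n>V_L,\\ \infty,&n\le V_L,\end{cases}
\]
and $f^*$ attains the minimum.
\end{corollary}
\begin{IEEEproof}
For $f^*$, we have $\tau_{t+1}^2\le\sigma_w^2+V_L\tau_t^2/n$.
Conversely, fix $f$, a number $V'<V_L$, and $\bar\tau>0$.
Since $M_\infty(f)\ge V_L$, some $x_0\in\Sigma_L$ has $\mse_f(x_0/\tau)\ge V'$ for all $\tau\le\bar\tau$.
Then either $\limsup\tau_t\ge\bar\tau$, or $\tau_{t+1}^2\ge\sigma_w^2+V'\tau_t^2/n$ for all large $t$.
Let $\bar\tau\to\infty$ and $V'\to V_L$.
\end{IEEEproof}

The proofs in this section apply unchanged to real signals with real standard Gaussian noise.

\section{Doubly Sparse Signals}\label{sec:double}

From now on, $L=2$, $s<S$, and $g<G$.
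We write $\gamma=g/G$, $\varepsilon=s/S$, and $V=V_2$, and we drop the subscript from $\Theta_1$, $K_1$, and $D_1$.
With $r=1+b$ in \eqref{eq:rec}, the cost of a group becomes
\begin{equation}\label{eq:theta}
\Theta(u)=\min_{b\ge0}\Big\{c(b)+\sum_{i=1}^S(|u_i|^2-b)_+\Big\},\qquad c(b)=s(1+b)+(S-s)\,d(\sqrt b),
\end{equation}
and $V=\min_R\{gR+(G-g)D(R)\}$.
The squared moduli of any $s$ entries of $u$ sum to at most $\Theta(u)$.
Also,
\[
c'(b)=s-(S-s)\,m(b),\qquad m(b)=\Eb(|Z_1|/\sqrt b-1)_+ .
\]
Since $m$ decreases strictly from $\infty$ to $0$, the function $c$ is strictly convex and has a minimizer $b_0>0$.

\subsection{The Optimal Denoiser}

Let $Q(b)=\{u\in\Cb^S:\|u\|_\infty^2\le b\}$.
Then $Q(b)\subset K(c(b))$, with equality at $b=b_0$.
The function
\begin{equation}\label{eq:lasso}
b\mapsto g\,c(b)+(G-g)S\,d(\sqrt b)
\end{equation}
therefore bounds $gR+(G-g)D(R)$ from above at $R=c(b)$, with equality at $b_0$.
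Its slope at $b_0$ is negative, so $R^*>c(b_0)$.
The symmetric set $K(R^*)$ contains $Q(b_0)$, so $f^*$ is a norm.
Its denoiser applies $\eta(r)=r-\Pi_{K(R^*)}(r)$ to each group.

\begin{proposition}[Denoiser and Onsager Term]\label{prop:denoiser}
If $\Theta(r)\le R^*$, then $\eta(r)=0$.
Otherwise, there are $\lambda,\xi>0$ such that, with $\kappa=1/(1+\xi)$,
\begin{equation}\label{eq:minrule}
\eta_i(r)=\min\Big\{\Big(1-\frac{\lambda}{|r_i|}\Big)_+,\ 1-\kappa\Big\}\,r_i .
\end{equation}
Let $I=\{i:\lambda<|r_i|\le\lambda/\kappa\}$, $J=\{i:|r_i|>\lambda/\kappa\}$, and $p=\lambda(c'(\lambda^2)-|J|)$.
The parameters satisfy
\begin{equation}\label{eq:kkt}
\xi p=\sum_{i\in I}(|r_i|-\lambda),\qquad c(\lambda^2)+\sum_{i\in J}(\kappa^2|r_i|^2-\lambda^2)=R^* .
\end{equation}
For almost every such $r$, the Wirtinger derivatives satisfy
\begin{equation}\label{eq:onsager}
\sum_i\frac{\partial\eta_i}{\partial r_i}=\sum_{i\in I}\Big(1-\frac{\lambda}{2|r_i|}\Big)+(1-\kappa)|J|+\frac{q(\kappa\omega-|I|)}{2(q\omega+p^2)},
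\end{equation}
where $q=\kappa^3\sum_{i\in J}|r_i|^2$ and $\omega=|I|+\xi\big(p/\lambda+2\lambda^2c''(\lambda^2)\big)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:denoiser}.
\end{IEEEproof}

The SGL denoiser multiplies a soft-thresholding gain by a group gain, so every surviving entry is shrunk twice.
In \eqref{eq:minrule}, moderate entries are only soft-thresholded and large entries are only rescaled.
The pair $(\xi,\lambda^2)$ is a saddle point of the concave-convex function \eqref{eq:saddle} below, each evaluation of which takes $O(S)$ operations.
The constant $R^*$ is computed once from $(S,s,\gamma)$.

\subsection{Exact Recovery}

Say that $f$ \emph{recovers} $x_0$ if $x_0$ is the unique minimizer of $f(x)$ subject to $Ax=Ax_0$.
This property is unchanged when $f$ is rescaled.
A converse must therefore find one signal that defeats all scalings of $f$ at once, which Theorem~\ref{thm:main} does not provide.
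Nevertheless, the threshold is the same.
Note that $V/N$ and $V_{\rm SGL}/N$ depend only on $(S,s,\gamma)$.

\begin{theorem}[Optimal Phase Transition]\label{thm:recovery}
Fix $(S,s,\gamma)$, and let $G\to\infty$ with $n/N\to\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\delta>V/N$, then $\inf_{x_0\in\Sigma_2}\Pr(f^*\text{ recovers }x_0)\to1$.
\item[(ii)] If $\delta<V/N$, then $\sup_f\inf_{x_0\in\Sigma_2}\Pr(f\text{ recovers }x_0)\to0$, where the supremum is over all penalties.
\item[(iii)] If $\delta<V_{\rm SGL}/N$, then the same failure holds for all penalties \eqref{eq:sgl}. It occurs at every $x_0\in\Sigma_2$ with $gs$ entries of unit modulus.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:recovery}.
\end{IEEEproof}

\section{Comparison with the Sparse Group LASSO}

\subsection{Finite Dimensions}

On one group, $f_{\rm SGL}$ is the support function of
\[
B=\Big\{u:\sum_i(|u_i|-\lame)_+^2\le\lamg^2\Big\}.
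\]
At a vector supported on $s$ coordinates, the face of $B$ contains a product set.
It consists of one point of norm at most $\lame\sqrt s+\lamg$ on those coordinates and a disc of radius $\lame$ on each of the others.
When the $s$ entries have unit modulus, the face equals this product and the norm bound is attained.
Lemma~\ref{lem:faces} therefore gives
\begin{equation}\label{eq:sglrisk}
M(f_{\rm SGL})=gR_B+(G-g)\Delta(B),\qquad R_B=s+(\lame\sqrt s+\lamg)^2+(S-s)\,d(\lame).
\end{equation}
Thus the unit-modulus signals simulated in~\cite{kunde} are least favorable for the SGL at low noise.

\begin{theorem}[Suboptimality of the SGL]\label{thm:sgl}
If $\lamg>0$, then $M(f_{\rm SGL})>V$.
The optimally tuned LASSO, for which $\lamg=0$, attains $V$ if and only if
\begin{equation}\label{eq:criterion}
s(1-\gamma)\le1-\gamma\varepsilon .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $u\in B$ be supported on a set $T$ of $s$ coordinates.
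Taking $b=\lame^2$ in \eqref{eq:theta} and using the triangle inequality,
\[
\Theta(u)\le s+(S-s)d(\lame)+\sum_{i\in T}\big(\lame+(|u_i|-\lame)_+\big)^2\le R_B .
\]
By Lemma~\ref{lem:cost}(iii), $B\subset K(R_B)$.
The vector with $s$ entries equal to $\lame+\lamg/\sqrt s$ and zeros elsewhere lies in $B$.
By Lemma~\ref{lem:cost}(ii), the vector with $S$ such entries lies in $K(R_B)$.
It lies outside $B$ if $\lamg>0$.
In that case $\Delta(B)>D(R_B)$, which proves the first claim.

The LASSO risk with $\lame^2=b$ is \eqref{eq:lasso}.
Its minimizer $b_1$ satisfies $m(b_1)=\gamma\varepsilon/(1-\gamma\varepsilon)$, so
\[
c'(b_1)=\frac{s(1-\gamma)}{1-\gamma\varepsilon}>0 .
\]
For $b>b_0$, we claim that $K(c(b))=Q(b)$ exactly when $c'(b)\le1$.
If $c'(b)>1$, take $b'$ slightly below $b$.
A vector whose only nonzero entry has squared modulus $b'+c(b)-c(b')>b$ then lies in $K(c(b))$.
If $c'(b)\le1$ and $u\in K(c(b))$, a minimizer $b'$ in \eqref{eq:theta} has $c(b')\le c(b)$.
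Hence $b'\le b$, and $|u_i|^2\le b'+c(b)-c(b')\le b$ by convexity.

If $c'(b_1)>1$, the strict inclusion shows that the LASSO is suboptimal.
If $c'(b_1)<1$, then $c(b_1)$ is a local minimizer of the convex function $gR+(G-g)D(R)$, so the LASSO attains $V$.
Both optimal risks, divided by $G$, are concave and hence continuous in the real parameter $\gamma\in(0,1)$.
This settles the case of equality.
\end{IEEEproof}

\subsection{Large Groups}

\begin{theorem}[Asymptotic Risks]\label{thm:limits}
The following limits hold.
\begin{enumerate}
\item[(i)] Let $s\to\infty$ and $S/s\to\infty$, with $G\ge2g$. Put $H_{\rm g}=g\log(G/g)$ and $H_{\rm e}=gs\log(S/s)$. Then
\[
V=(1+o(1))(H_{\rm g}+H_{\rm e}),\qquad V_{\rm SGL}=(1+o(1))\big(\sqrt{H_{\rm g}}+\sqrt{H_{\rm e}}\big)^2 .
\]
\item[(ii)] Let $S\to\infty$ with $\gamma$ and $\varepsilon$ fixed. Then
\begin{equation}\label{eq:dense}
\frac VN\to\min_{\lambda\ge0}\Big\{\gamma\varepsilon(1+\lambda^2)+(1-\gamma\varepsilon)\,d(\lambda)-(1-\gamma)^2\,d\Big(\frac{\lambda}{1-\gamma}\Big)\Big\}.
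\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:limits}.
\end{IEEEproof}

In regime (i), the ratio $V_{\rm SGL}/V$ tends to $2$ when $H_{\rm g}/H_{\rm e}\to1$.
By Theorem~\ref{thm:recovery}, there are fixed parameters $(S,s,\gamma)$ for which $f^*$ needs arbitrarily close to half the measurements of any SGL.

The first two terms of \eqref{eq:dense} form the risk of the complex LASSO.
The third is the entire worst-case benefit that a convex penalty can draw from large groups.
At the ratios $\gamma=0.6$ and $\varepsilon=0.5$ of~\cite{kunde}, the limit is about $0.595$, against about $0.596$ for the LASSO, so little can be gained there.

\section{Conclusion}

This article identified the minimax convex penalty for hierarchically sparse signals.
For two levels, it is the LASSO when \eqref{eq:criterion} holds, and otherwise it strictly improves on every SGL.
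Its denoiser and Onsager term are explicit up to two scalar equations per group, and its recovery threshold is optimal among convex penalties.

The optimality is in the worst case over amplitudes, with known sparsity levels.
Known amplitudes or non-convex denoisers may permit smaller thresholds.
Theorem~\ref{thm:recovery} is proved for two levels and a fixed group size, and its extension to deeper hierarchies remains open.

\appendices

\section{Detailed Proofs}

\subsection{Proof of Proposition~\ref{prop:denoiser}}\label{app:denoiser}

Let $\Theta(r)>R^*$ and $t_i=|r_i|$.
The projection minimizes $\|r-u\|^2$ over pairs $(u,b)$ that satisfy the convex constraint $c(b)+\sum_i(|u_i|^2-b)_+\le R^*$.
Slater's condition holds because $R^*>c(b_0)$.
The multiplier $\xi$ is positive because $r\notin K(R^*)$, so the constraint is tight.
For $b=\lambda^2$, the Lagrangian is minimized by the vector with the phases of $r$ and moduli
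\[
|u_i|=\max\{\min(t_i,\lambda),\kappa t_i\}.
\]
This gives \eqref{eq:minrule} and the second equation in \eqref{eq:kkt}.
The minimized Lagrangian is
\begin{equation}\label{eq:saddle}
\xi\big(c(\lambda^2)-R^*\big)+\sum_i\big[(t_i-\lambda)_+^2-\kappa(t_i-\lambda/\kappa)_+^2\big],
\end{equation}
which is concave in $\xi$ and convex in $\lambda^2$ by construction.
Its derivative in $\lambda$ is negative at $0$, so $\lambda>0$.
Stationarity gives the first equation in \eqref{eq:kkt}.

With $I$ and $J$ held fixed, differentiating \eqref{eq:kkt} yields
\[
\omega\,\mathrm d\lambda+p\,\mathrm d\xi=\sum_{i\in I}\mathrm dt_i,\qquad p\,\mathrm d\lambda-q\,\mathrm d\xi=-\kappa^2\sum_{i\in J}t_i\,\mathrm dt_i .
\]
Here $p\ge0$ by \eqref{eq:kkt}, so $\omega>0$.
Moreover, $p>0$ if $I\ne\emptyset$, and $q>0$ if $J\ne\emptyset$.
One of these holds since $\eta(r)\ne0$, so $q\omega+p^2>0$.
By the implicit function theorem, the Lipschitz map $\eta$ is a selection from countably many smooth maps.
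Its derivative agrees almost everywhere with that of the selected map.
Solving the linear system gives
\[
\frac{\partial\lambda}{\partial t_i}=\frac{q}{q\omega+p^2}\quad(i\in I),\qquad \frac{\partial\xi}{\partial t_i}=\frac{\kappa^2\omega\,t_i}{q\omega+p^2}\quad(i\in J).
\]
Since $\eta_i$ has the phase of $r_i$, we have $\partial\eta_i/\partial r_i=\frac12(\partial|\eta_i|/\partial t_i+|\eta_i|/t_i)$.
Substituting $|\eta_i|=t_i-\lambda$ on $I$ and $|\eta_i|=(1-\kappa)t_i$ on $J$ proves \eqref{eq:onsager}.

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

For (i), put $\alpha=\log(G/g)$, $\beta=\log(S/s)$, and $H=\alpha+s\beta$.
Each $|Z_i|^2$ is a standard exponential variable, so $e^{-(\lambda+1)^2}\le d(\lambda)\le e^{-\lambda^2}$.
In particular, $c(\beta)\le s\beta+2s$.

\emph{Upper bounds.}
Let $Y=\sum_i(|Z_i|^2-\beta)_+$, $t=1-\beta^{-1/2}$, and $a=\alpha/t+s/(1-t)=\alpha+o(H)$.
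Then $\Eb e^{tY}\le e^{st/(1-t)}$, so
\[
\Eb(Y-a)_+\le t^{-1}\Eb e^{t(Y-a)}\le\gamma/t .
\]
Let $U=\{u:\sum_i(|u_i|^2-\beta)_+\le a\}$.
One reaches $U$ from $Z$ by keeping the phases and lowering the squared moduli by a total of $(Y-a)_+$.
Since $(z-z')^2\le z^2-z'^2$ for $0\le z'\le z$, we get $\Delta(U)\le\gamma/t$.
The set $U$ lies in $K(c(\beta)+a)$, and also in $B$ when $(\lame,\lamg)=(\sqrt\beta,\sqrt a)$.
Hence
\[
V/g\le s\beta+2s+a+1/t,\qquad V_{\rm SGL}/g\le(\sqrt{s\beta}+\sqrt a)^2+2s+1/t .
\]

\emph{Lower bound for $V$.}
Eventually, $R^*\le V/g\le2H$ and $(S-s)d(\sqrt{b_0})\le c(\beta)\le2s\beta$.
The latter gives $b_0\ge(1-o(1))\beta$, so $R^*\ge(1-o(1))s\beta$.
Let $z=R^*-(s-1)\beta$, so that $z\ge-o(H)$.

The number of indices $i\ge2$ with $|Z_i|^2>\beta$ is binomial with mean at least $s-1$.
It is therefore at least $s-1$ with probability at least $1/2$.
Independently, $|Z_1|^2\ge z_++1$ with probability $e^{-z_+-1}$.
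When both events occur, some $s$ entries of $Z$ have energy at least $R^*+1$, and then
\[
\dist^2(Z,K(R^*))\ge(\sqrt{R^*+1}-\sqrt{R^*})^2\ge\frac1{4(2H+1)} .
\]
Since $e^\alpha D(R^*)/2\le V/g\le2H$, we obtain $z_+\ge\alpha-O(\log H)$.
Thus $R^*\ge H-o(H)$, and $V\ge gR^*$ gives the bound.

\emph{Lower bound for $V_{\rm SGL}$.}
Consider weights with $M(f_{\rm SGL})\le3gH$.
Looking at one coordinate gives $\Delta(B)\ge d(\lame+\lamg)$.
By \eqref{eq:sglrisk}, $d(\lame+\lamg)\le6He^{-\alpha}$ and $d(\lame)\le6(H/s)e^{-\beta}$.
Since $H/s\to\infty$, it follows that
\[
\lame+\lamg\ge\sqrt\alpha-o(\sqrt H),\qquad \lame\ge\sqrt\beta-o(\sqrt{H/s}).
\]
Therefore
\[
\lame\sqrt s+\lamg=(\sqrt s-1)\lame+(\lame+\lamg)\ge\sqrt{s\beta}+\sqrt\alpha-o(\sqrt H),
\]
and \eqref{eq:sglrisk} completes the proof of (i).

For (ii), the choice $u=\Pi_{K(R^*)}Z$ shows that
\[
\frac VG\ge\Eb\min_u\big\{\gamma\Theta(u)+(1-\gamma)\|Z-u\|^2\big\}=\Eb\min_{\lambda\ge0}\sum_{i=1}^S\psi_\lambda(|Z_i|).
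\]
Here, by the calculation behind \eqref{eq:saddle} with $\kappa=1-\gamma$,
\[
\psi_\lambda(t)=\gamma\varepsilon(1+\lambda^2)+\gamma(1-\varepsilon)d(\lambda)+(1-\gamma)(t-\lambda)_+^2-((1-\gamma)t-\lambda)_+^2 .
\]
The mean $\Eb\psi_\lambda(|Z_1|)$ is the objective in \eqref{eq:dense}.
The bound $\psi_\lambda\ge\gamma\varepsilon\lambda^2$ disposes of large $\lambda$.
On a compact interval of $\lambda$, the function $\psi_\lambda(t)$ is continuous and $O(1+t^2)$.
The uniform law of large numbers and Fatou's lemma give the lower bound.

For the upper bound, fix $\lambda$ and $\zeta>0$.
Let $u(Z)$ be the coordinatewise minimizer that defines $\psi_\lambda$, and take
\[
R=c(\lambda^2)+S\big(\Eb(|u_1(Z)|^2-\lambda^2)_++\zeta\big).
\]
Then $u(Z)\in K(R)$ with probability tending to one.
Otherwise, we use $0\in K(R)$, which adds $o(S)$ to $D(R)$.
Hence $V/N\le\Eb\psi_\lambda(|Z_1|)+\gamma\zeta+o(1)$.

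\section{Exact Recovery: Derivations}\label{app:recovery}

\subsection{An Auxiliary Gaussian Estimate}

The following is a complex form of Gordon's escape theorem for convex sets.
We claim no novelty for it; related comparisons for matrix variables appear in~\cite{ghane}.
A proof is included because the real representation of $A$ has dependent entries.

\begin{lemma}\label{lem:escape}
Fix $\rho,\zeta>0$, and let $n\le N$.
Let $X\subset\{x\in\Cb^N:\rho\le\|x\|\le1\}$ be compact and convex, and let $\mathcal C$ be the cone it generates.
With probability tending to one as $N\to\infty$, uniformly in $X$:
\begin{enumerate}
\item[(i)] $\ker A$ misses $X$, provided that $\Eb\|\Pi_{\mathcal C}Z\|^2\le n-\zeta N$;
\item[(ii)] the range of $A^{\mathsf H}$ misses $X$, provided that $\Delta(\tau X)\ge n+\zeta N$ for all $\tau\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Regard $W_1=\sqrt nA$ as a real $2n\times2N$ matrix, and let $W_0$ be independent with i.i.d.\ $\mathcal N(0,1/2)$ entries.
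Then
\begin{equation}\label{eq:cov}
\Eb\ip{y}{W_1x}\ip{y'}{W_1x'}=\tfrac12\ip{x}{x'}\ip{y}{y'}+\tfrac12\ip{\mathrm ix}{x'}\ip{\mathrm iy}{y'},
\end{equation}
and for $W_0$ the last term is absent.
Define
\[
\Phi(W,p,q)=\min_{x\in X}\max_{\|y\|\le1}\big\{\ip{y}{Wx}+\ip px+\ip qy+\tfrac12\|x\|^2-\tfrac12\|y\|^2\big\}.
\]
By strong monotonicity, the saddle point $(x,y)$ is unique, $1$-Lipschitz in $(p,q)$, and Lipschitz in $W$.
Also, $\nabla_W\Phi=yx^{\mathsf T}$.
The first-order conditions show that the saddle point $(x',y')$ at $(W+E,p,q)$ is also the one at $(W,p+E^{\mathsf T}y',q+Ex')$.
Hence, almost everywhere, the second derivative of $\Phi$ in the direction $E$ is $\ip{z_E}{\Lambda z_E}$.
Here $z_E=(E^{\mathsf T}y,Ex)$, and $\Lambda$ is the Jacobian of $(x,y)$ in $(p,q)$, so $\|\Lambda\|\le1$.

For fixed $(x,y)$, \eqref{eq:cov} shows that the covariances of $z_{W_1}$ and $z_{W_0}$ differ by the quadratic form $(x',y')\mapsto\ip{\mathrm ix'}{x}\ip{\mathrm iy}{y'}$.
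This form has nuclear norm at most one.
Gaussian interpolation along $\sqrt tW_1+\sqrt{1-t}\,W_0$, which has a density for $t<1$, gives
\[
|\Eb\Phi(W_1,p,q)-\Eb\Phi(W_0,p,q)|\le\tfrac12 .
\]
This holds for almost every $(p,q)$, and thus at $(0,0)$ by continuity.
Moreover, $\Phi(W,0,0)$ is within $1/2$ of $\min_X\|Wx\|$.

Gordon's inequality~\cite{gordon} states that, for independent $z_0\sim\mathcal N(0,1/2)$ and $Z'\sim\mathcal{CN}(0,I_n)$,
\[
\Eb\min_X\{\|W_0x\|+z_0\|x\|\}\ge\Eb\min_X\{\|Z'\|\|x\|-\ip Zx\}.
\]
On $X$, we have $\ip Zx\le\|x\|\|\Pi_{\mathcal C}Z\|$, and both $\|Z'\|$ and $\|\Pi_{\mathcal C}Z\|$ have variance at most one.
Under the hypothesis of (i), it follows that
\[
\Eb\min_X\|W_1x\|\ge\rho\big(\sqrt n-\Eb\|\Pi_{\mathcal C}Z\|\big)-O(1)\ge\rho\zeta\sqrt N/2-O(1).
\]
The minimum is $1$-Lipschitz in the entries of $\sqrt nA$, so Gaussian concentration proves (i).

For (ii), the range of $A^{\mathsf H}$ has the law of the kernel of a complex Gaussian matrix with $N-n$ rows.
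Also, $\Eb\|\Pi_{\mathcal C}Z\|^2=N-\Eb\min_{\tau\ge0}\dist^2(Z,\tau X)$.
The distance is $1$-Lipschitz in $\tau$ and in $Z$, and the optimal $\tau$ is at most $\|Z\|/\rho$.
Concentration and a union bound over the integers $\tau\le2\sqrt N/\rho$ give $\Eb\min_\tau\dist^2(Z,\tau X)\ge n+\zeta N/2$ for large $N$.
Now apply (i).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:recovery}(i)}

Let $T$ be a pattern that contains the support of $x_0$.
Let $F=\partial f^*(x_0)$, and let $v=P_Tu$ for some $u\in F$.
Then $\Delta(F)\le V$ and $\|v\|^2\le gR^*$.
Every minimizer in \eqref{eq:theta} is at least $b_0$.
Hence $F$ contains each vector that equals $v$ on $T$ and has moduli at most $\sqrt{b_0}$ elsewhere.

If recovery fails, then $\ker A$ contains a unit vector of the cone $\mathcal D=\{z:\ip uz\le0\text{ for all }u\in F\}$.
This cone satisfies $\Eb\|\Pi_{\mathcal D}Z\|^2\le\Delta(F)\le V$, and its elements obey $\sqrt{b_0}\|z_{T^c}\|_1\le-\ip vz$.
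For fixed $\rho>0$, Lemma~\ref{lem:escape}(i) shows that, with high probability, $\ker A$ misses
\[
X=\{z\in\mathcal D:\|z\|\le1,\ -\ip vz\ge\rho\sqrt{gR^*}\}.
\]

A unit vector $z\in\mathcal D\setminus X$ has $\|z_{T^c}\|_1\le C\rho\sqrt N$, with $C$ independent of $\rho$.
Add to $T$ the $\lceil\rho N\rceil$ largest remaining coordinates of $z$ to form $T'$.
Then $\|z_{T'^c}\|\le C\sqrt\rho$.
Since $gs\le V$, the ratio $|T'|/n$ stays below a constant less than one for all small $\rho$.
We use the standard singular value bounds for Gaussian matrices with such an aspect ratio.
There are $c_1,C_1>0$ such that $\|A\|\le C_1$ and any fixed $A_{T'}$ has least singular value at least $c_1$, except with probability $e^{-c_1N}$.
For small $\rho$, a union bound covers all choices of $T'$, and then
\[
\|Az\|\ge c_1(1-C\sqrt\rho)-C_1C\sqrt\rho>0 .
\]

\subsection{Proof of Theorem~\ref{thm:recovery}(ii) and (iii)}

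\emph{Step 1: Reduction to a support function.}
As in~\cite{tgv}, we pass to the gauge of a sublevel set.
If $f$ is infinite at some point of $\Sigma_2$, or if $f$ is constant, failure is immediate.
Otherwise, $f$ is finite everywhere and unbounded above.
The gauge of $\{x:f(x)\le f(0)+1\}$ is then $h_K$ for a compact convex set $K\ne\{0\}$ that contains $0$.

Suppose that $0\notin K^x$.
Then $h_K(x)>0$, and we may rescale $x$ so that $h_K(x)=1$.
If the range of $A^{\mathsf H}$ misses $K^x$, then $x$ does not minimize $h_K$ on $x+\ker A$.
Some feasible $x'$ therefore has $h_K(x')<1$, which gives $f(x')<f(0)+1=f(x)$.
It thus suffices to find $x\in\Sigma_2$ such that the range of $A^{\mathsf H}$ misses $K^x$ with high probability.
Such a face cannot contain $0$.

\emph{Step 2: Least favorable amplitudes.}
Let $\Gamma$ be the group of permutations and coordinatewise phase rotations of $\Cb^S$.
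Put $\Theta^*(w)=\sup_u\{2\ip uw-\Theta(u)\}$, which is finite and $\Gamma$-invariant.
For a $\Gamma$-invariant compact convex set $U$ and a finitely supported law $\mu$ on $s$-sparse vectors, define
\[
\mathcal J(U,\mu)=\gamma\int\big(2h_U(w)-\Theta^*(w)\big)\,\mathrm d\mu(w)+(1-\gamma)\Delta(U).
\]
Let $u$ maximize $\Theta$ on $U$, with value $R$, and let $P$ be the projection onto its $s$ largest coordinates.
A subgradient $2w$ of $\Theta\circ P$ at $u$ is $s$-sparse.
By Lemma~\ref{lem:cost}, it is also a subgradient of $\Theta$ at $u$, so $2h_U(w)-\Theta^*(w)\ge R$.
Since $U\subset K(R)$, we obtain $\sup_\mu\mathcal J(U,\mu)\ge V/G$.

Fix a small $\zeta>0$.
Write $r(U)=h_U(e_1)$, where $e_1$ is the first basis vector.
The support functions of the invariant sets with $r(U)\le S/(\gamma\zeta)$ form a compact convex family.
On it, $\mathcal J$ is continuous and convex in $U$, and it is affine in $\mu$.
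Under these conditions, the minimum and supremum can be exchanged~\cite{fan}.
Thus some $\mu_0$ has $\mathcal J(\cdot,\mu_0)\ge V/G-\zeta\ge0$ on this family.
Since $\mathcal J(\{0\},\mu_0)\le\gamma\Theta(0)+(1-\gamma)S\le S$, convexity along rays gives
\[
\mathcal J(U,\mu_0)\ge V/G-\zeta-\gamma\zeta\,r(U)\quad\text{for every invariant }U .
\]
On the other hand, $\mathcal J(U,\delta_{e_1})\ge2\gamma\,r(U)-\gamma\Theta^*(e_1)$.

Choose $w_1,\dots,w_g$ by rounding the weights of $(1-\zeta)\mu_0+\zeta\delta_{e_1}$ to multiples of $1/g$.
Because $0\le h_U(w)\le\|w\|_1r(U)$, rounding changes $\mathcal J$ by $o(1)(1+r(U))$.
For large $G$, at least $\zeta g/2$ of the $w_j$ equal $e_1$, and every invariant $U$ satisfies
\begin{equation}\label{eq:prior}
\sum_{j=1}^g\big(2h_U(w_j)-\Theta^*(w_j)\big)+(G-g)\Delta(U)\ge V-C\zeta G,
\end{equation}
where $C$ depends only on $(S,s,\gamma)$.

\emph{Step 3: Selection.}
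Consider all ways to place vectors $x_j\in\Gamma w_j$ in $g$ distinct groups.
Pair each resulting signal $x$ with a point $u\in K$ and a pattern $T$ that activates these groups and contains the support of $x$.
Maximize $\ip ux$ over all such choices, and break ties by maximizing $\|P_Tu\|^2$.
Label the active groups $1,\dots,g$, and put $v=P_Tu$.
As in Proposition~\ref{prop:key}, $v$ is extreme in $P_TK$.
The numbers $a_j=\ip{v_j}{x_j}$ are nonnegative, and $v\ne0$ because $K\ne\{0\}$.

Every $u\in K$ with $P_Tu=v$ is also optimal, which has two consequences.
\begin{itemize}
\item In active group $j$, the inactive entries of $u$ have modulus at most $\lambda_j$, the least modulus of an active entry of $v_j$.
Otherwise, exchange the two coordinates in $x$ and in $T$, and align the phase.
This does not decrease $\ip ux$, and it increases $\|P_Tu\|^2$.
\item Each inactive group of $u$ lies in
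\[
U=\{z:\ip{z}{\sigma w_j}\le a_j\text{ for all }\sigma\in\Gamma,\ j\le g\}.
\]
Otherwise, moving $w_j$ to that group increases $\ip ux$.
\end{itemize}
Let $\bar F$ be the product set defined by $P_Tu=v$ and these constraints.
For $\tau\ge0$, active group $j$ contributes to $\Delta(\tau\bar F)$ the amount
\[
s+\tau^2\|v_j\|^2+(S-s)d(\tau\lambda_j)\ge\Theta(\tau v_j)\ge2\tau a_j-\Theta^*(w_j)\ge2h_{\tau U}(w_j)-\Theta^*(w_j).
\]
By \eqref{eq:prior}, $\Delta(\tau\bar F)\ge V-C\zeta G$ for all $\tau\ge0$.

\emph{Step 4: Failure of recovery.}
For $u\in\bar F$, each active group has $\|u_j\|^2\le S\|v_j\|^2$.
Each entry of an inactive group has modulus at most $\|v_j\|$ for every $j$ with $w_j=e_1$.
Its squared modulus is thus at most $2\|v\|^2/(\zeta g)$, and
\[
\|v\|^2\le\|u\|^2\le S\big(1+2/(\zeta\gamma)\big)\|v\|^2 .
\]
Since $\delta<V/N$, Lemma~\ref{lem:escape}(ii) applies to a rescaling of $\bar F$ once $\zeta$ is small.
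The range of $A^{\mathsf H}$ misses $\bar F$ with probability tending to one, uniformly in $f$.

Take vectors $x^m\in\Sigma_2$ that expose points of $P_TK$ converging to $v$, as in Step~3 of Proposition~\ref{prop:key}.
A subspace that misses $\bar F$ also misses $K^{x^m}$ for all large $m$.
By Fatou's lemma, a deterministic $x^m$ with $m$ large has the property required in Step~1.
This proves (ii).

For (iii), the case $\lame=\lamg=0$ is trivial.
Otherwise, let $F=\partial f_{\rm SGL}(x_0)$.
Every $u\in F$ satisfies $g(\lame+\lamg)^2\le\|u\|^2\le N(\lame+\lamg)^2$.
The set $\tau F$ is the subdifferential for the weights $(\tau\lame,\tau\lamg)$, so \eqref{eq:sglrisk} gives $\Delta(\tau F)\ge V_{\rm SGL}$ for all $\tau\ge0$.
By Lemma~\ref{lem:escape}(ii), the range of $A^{\mathsf H}$ misses $F$ with high probability, and then $x_0$ is not a minimizer.

\end{document}
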